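# What the Mean Absolute Deviation of a Sparse Random Projection Reveals: An Identifiability Analysis for Quantized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask which data distributions have the same mean absolute deviation (MAD) as ternary data under sparse $\{0,\pm1\}$ random projections, at every row sparsity. The answer is an explicit one-parameter family. It contains an unquantized distribution exactly when the probability of a zero entry is at least $1/2$, and any amount of Gaussian noise removes the ambiguity. These facts follow from a general theorem. If a symmetric distribution has an exponential moment, then every symmetric distribution with the same MAD values is obtained from it by an explicit change of quantization step. No smoothness is assumed of either distribution, and only a finite mean is assumed of the second. When the step is known, the exponential moment can be weakened to Carleman's condition, and this growth condition on the moments is sharp.

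## 1 Introduction

Quantization and random projection are often applied together to compress high-dimensional data. A recent study, cited below as (SMRP), measures the result by the MAD of the projected data. It computes the MAD as a function of the number $k$ of nonzero entries per matrix row, for ternary data with and without Gaussian noise. We call this function the MAD curve and ask the reverse question: which other data have the same curve? In particular, does the curve show that the data were quantized?

The question belongs to an inverse problem initiated by Klebanov, that of recovering a law from the absolute moments of its partial sums. Braverman, Mallows & Shepp (1995) studied it through the measure induced by the characteristic function. They proved that the first absolute moments determine the Gaussian law among symmetric laws, and the binary law among all laws. They also found a source of non-uniqueness: the substitution $t\mapsto b\tan(t/b)$ in the characteristic function preserves these moments. For example, the Laplace law has the same moments as the sum of two random signs. We use both their induced measure and their substitution.

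Il'inskii & Chistyakov (1997) later gave sufficient conditions, close to necessary, for uniqueness among symmetric laws. We have seen only the abstract and keywords of that paper. To our knowledge, the general uniqueness theory rests on Cramér's condition $\limsup_{t\to\infty}|\varphi(t)|<1$ for the characteristic function $\varphi$, and we claim no novelty when both laws satisfy it.

Quantized data never satisfy Cramér's condition, since their characteristic functions keep returning arbitrarily close to $1$. Such returns can destroy uniqueness. Lara Benitez (2026) recently used them to construct an asymmetric law whose partial sums have the Gaussian first absolute moments. In a random projection, however, the signs of the matrix make the law symmetric.

We show that these returns cannot conceal any information about the moments of a symmetric law. This has two main consequences. Firstly, the tangent substitution is the *only* source of non-uniqueness for light-tailed data, whether discrete, singular or continuous. Secondly, the laws sharing the curve of ternary data can be listed completely, and any other curve differs from it by at least a negative power of $k$ infinitely often.

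## 2 Problem Formulation

We consider $\boldsymbol z=\boldsymbol R\boldsymbol x$, where $\boldsymbol x\in\mathbb R^n$ has i.i.d. entries and is independent of $\boldsymbol R\in\mathbb R^{m\times n}$.

**Notation.** For a random variable $X$, we write $\varphi_X$ for its characteristic function, $\|X\|_j=(\mathbb E|X|^j)^{1/j}$, and $S_k(X)$ for the sum of $k$ independent copies. We identify a random variable with its law. Proofs are given in the appendix.

### 2.1 Sparse random matrices

As in (SMRP), each row of $\boldsymbol R$ has $k$ nonzero entries at uniformly random positions. They equal $\pm\sqrt{n/(mk)}$, with independent fair signs. Because of these signs, the law of $\boldsymbol z$ depends only on the law of $|x_1|$. We may therefore assume that the data are symmetric. Throughout, a *law* means a symmetric law with $0<\mathbb E|X|<\infty$.

### 2.2 Quantized data

**Data distribution.** The ternary law $\mathcal T(\mu,p,q)$ gives probabilities $q,p,q$ to $-\mu,0,\mu$, where $q>0$ and $p+2q=1$. Adding independent $\mathcal N(0,\sigma^2)$ noise gives $\mathcal M(\mu,\sigma^2,p,q)$. We call $X$ *light-tailed* if $\mathbb Ee^{\lambda|X|}<\infty$ for some $\lambda>0$.

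**Definition 1** (Step and reduced characteristic function). The *step* of $X$ is the largest $h>0$ such that $X\in h\mathbb Z$ almost surely. It is $0$ if there is no such $h$. Put $T_0(t)=t$, and $T_h(t)=\frac2h\tan\frac{ht}2$ for $|t|<\pi/h$. If $X$ has step $h$, its *reduced characteristic function* is

$$\Psi_X(u)=\varphi_X\big(T_h^{-1}(u)\big),\qquad u\in\mathbb R. \tag{1}$$

By periodicity and continuity, the step and $\Psi_X$ together determine $\varphi_X$.

### 2.3 Mean absolute deviation

If the entries of $\boldsymbol x$ have law $X$, then

$$\mathrm{MAD}(\boldsymbol z)=\mathbb E\|\boldsymbol z-\mathbb E\boldsymbol z\|_1=\sqrt{mn/k}\;M_k(X),\qquad M_k(X)=\mathbb E|S_k(X)|. \tag{2}$$

**Definition 2** (MAD curve). The *MAD curve* of $X$ is the sequence $(M_k(X))_{k\ge1}$. A *twin* of $X$ is a different law with the same curve. A law without twins is *identifiable*.

## 3 Theoretical Results

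### 3.1 General data

**Theorem 1.** Let $X$ have finite moments of all orders, and let $Y$ be any law. Assume one of the following conditions.

- (H1) $M_k(X)-M_k(Y)=O(\rho^k)$ for some $0<\rho<1$.
- (H2) $M_k(X)-M_k(Y)=O(k^{-L})$ for every $L$, and $X$ has positive step or satisfies Cramér's condition.

Then the following properties hold.

(P1) $Y$ has finite moments of all orders, and $\Psi_X$ and $\Psi_Y$ have the same Taylor series at $0$. In particular, if $X$ and $Y$ have the same step, they have the same moments.

(P2) If $X$ is light-tailed, then so is $Y$, and $\Psi_X=\Psi_Y$ on $\mathbb R$.

Conversely, any two laws with $\Psi_X=\Psi_Y$ have the same MAD curve.

**Regarding P1:** The curve records the sizes of the level sets of $\varphi_X$ in the measure $t^{-2}dt$. The moments are encoded near $t=0$, but every later return of $\varphi_X$ towards $1$ contributes to the same level sets. Each return creates a square-root singularity. We prove that the singularities of $X$ and $Y$ must cancel level by level, even if those levels are dense in an interval.

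**Regarding P2:** For light-tailed data, knowing the MAD curve is equivalent to knowing $\Psi_X$. Hence there is at most one law of each step with a given curve. The converse statement in the theorem is the observation of Braverman et al. (1995). P2 shows that it accounts for all twins.

The next property locates the exact limit on the tails.

**Property 1.** Let $0<\lambda_1\le\lambda_2\le\cdots$. If $\sum_j1/\lambda_j=\infty$, a law with $\|X\|_j=O(\lambda_j)$ has no twin of the same step. If $\sum_j1/\lambda_j<\infty$, there is a continuum of laws of step $1$ that satisfy this bound and share one MAD curve.

### 3.2 Sparse ternary data

**Theorem 2.** The laws with the same MAD curve as $X\sim\mathcal T(\mu,p,q)$ are exactly the laws $Y_\beta$ with

$$0\le\beta\le\min\Big\{1,\frac p{1-p}\Big\}.$$

For $\beta<1$, the law $Y_\beta$ has step $h_\beta=\mu\frac{1-\beta}{1+\beta}$ and

$$\Pr\{Y_\beta=0\}=p-2q\beta,\qquad \Pr\{Y_\beta=jh_\beta\}=q(1-\beta^2)\beta^{|j|-1}\quad(j\ne0). \tag{3}$$

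The law $Y_1$ equals $0$ with probability $2p-1$, and is otherwise drawn from the Laplace density $\mu^{-1}e^{-2|y|/\mu}$.

For every law $Y$ outside this family, there is an $L$ such that $|M_k(Y)-M_k(X)|\ge k^{-L}$ for infinitely many $k$.

Here $Y_0=X$, with the convention $0^0=1$. There is a threshold at $p=1/2$. Below it, the curve proves that the data lie on a lattice, of step at least $(1-2p)\mu$. For $p\ge1/2$, the curve is also that of data whose nonzero values have a density.

### 3.3 Noisy ternary data and other quantizers

**Theorem 3.** Let $X$ have step $h$, and suppose that $\mathbb Ee^{\lambda|X|}<\infty$ for every $\lambda>0$.

(P3) If $h=0$, then $X$ is identifiable.

(P4) If $h>0$, every twin of $X$ has step smaller than $h$.

(P5) If $h>0$ and $X$ is supported on odd multiples of $h$, then $X$ is identifiable. If its support is $\{0,\pm h,\dots,\pm Jh\}$, then $X$ has a continuum of twins.

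**Regarding P3:** This covers every finite quantizer with two nonzero levels of irrational ratio, and every bounded law without atoms. It also covers $\mathcal M(\mu,\sigma^2,p,q)$ for all $\sigma>0$. Taking $X$ Gaussian in (H2), we find that $M_k(Y)/\sqrt k$ converges faster than every power of $k$ only when $Y$ is Gaussian. This strengthens the characterization of Braverman et al. (1995), which assumes that the sequence is constant.

**Regarding P4 and P5:** By P3 and P4, two different bounded laws never share a curve. Twins of a uniform quantizer depend on its design. A mid-rise quantizer, which has no zero level, has none. A finite mid-tread quantizer that uses all its levels always has some.

### 3.4 Finite dimension and other dispersion measures

In dimension $n$, only the sparsities $k\le n$ are available. The classification still holds approximately.

**Property 2.** For every law $X$ and $\varepsilon>0$, there are $n$ and $\eta>0$ with the following property. If $|M_k(Y)-M_k(X)|\le\eta$ for all $k\le n$, then $Y$ is within Wasserstein-1 distance $\varepsilon$ of $X$ or of a twin of $X$.

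Finally, among the orders between $0$ and $2$, only the first can miss the step of light-tailed data.

**Property 3.** Let $0<\alpha<2$ with $\alpha\ne1$, and let $X$ and $Y$ have finite moments of all orders. If $\mathbb E|S_k(X)|^\alpha=\mathbb E|S_k(Y)|^\alpha$ for all large $k$, then $X$ and $Y$ have the same step and the same moments.

## 4 An Example

We check the results by exact calculation for $\mu=1$ and $p=2/3$. The ternary law has $(M_1,M_2,M_3)=(\frac13,\frac59,\frac{13}{18})$.

Its twin $Y_1$ is nonzero with probability $2/3$. Sums of one, two and three variables with density $e^{-2|y|}$ have mean absolute values $\frac12,\frac34,\frac{15}{16}$. Conditioning on the number of nonzero terms gives

$$M_1=\tfrac23\cdot\tfrac12=\tfrac13,\qquad M_2=\tfrac49\cdot\tfrac12+\tfrac49\cdot\tfrac34=\tfrac59,\qquad M_3=\tfrac29\cdot\tfrac12+\tfrac49\cdot\tfrac34+\tfrac8{27}\cdot\tfrac{15}{16}=\tfrac{13}{18}.$$

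The coefficient of $u^4$ in (1) shows that twins share the value of $\mathbb EX^4+2h^2\mathbb EX^2$. The laws $Y_0,Y_{1/2},Y_1$ all have variance $\frac13$. Their steps are $1,\frac13,0$ and their fourth moments are $\frac13,\frac{25}{27},1$, so this value is $1$ in each case.

## 5 Conclusion

For light-tailed symmetric data, the MAD curve and the quantization step determine the distribution, while the curve alone may leave the step undetermined. For ternary data, we have found every step that can occur. Our proofs leave open whether (H2) suffices without its restriction on $X$, and they give no explicit bound on $n$ in Property 2.

## References

M. Sh. Braverman, C. L. Mallows and L. A. Shepp. Characterization of probability law by absolute moments of its partial sums. *Teor. Veroyatnost. i Primenen.*, 40(2):270–285, 1995.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

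L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

A. I. Il'inskii and G. P. Chistyakov. On the problem of characterizing probability distributions by absolute moments of partial sums. *Teor. Veroyatnost. i Primenen.*, 42(3):473–481, 1997.

J. A. Lara Benitez. First absolute moments of partial sums do not characterize the Gaussian law. arXiv:2612.20988, 2026.

(SMRP) *The Sparse Matrix-Based Random Projection: A Mean Absolute Deviation Analysis for Sparse Ternary Data*. Manuscript.

# A Proofs for Theorems 1–3 and Properties 1–3

## A.1 Three lemmas

Fix $0<\alpha<2$. Only Property 3 uses $\alpha\ne1$. For a law with $\mathbb E|X|^\alpha<\infty$, put $\psi=1-\varphi\in[0,2]$ and

$$N(\delta)=\int_{\{t>0:\ \psi(t)>\delta\}}\alpha t^{-1-\alpha}\,dt .$$

We have $|x|^\alpha=C_\alpha\int_0^\infty(1-\cos tx)\,\alpha t^{-1-\alpha}dt$, with $C_1=2/\pi$. Thus $N$ is integrable on $(0,2)$, and Fubini's theorem gives

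$$\mathbb E|S_k|^\alpha=C_\alpha\int_0^\infty(1-\varphi^k)\,\alpha t^{-1-\alpha}dt=C_\alpha k\int_0^2(1-\delta)^{k-1}N(\delta)\,d\delta. \tag{4}$$

**Lemma 1.** If $\mathbb E|S_k(X)|^\alpha-\mathbb E|S_k(Y)|^\alpha=O(\rho^k)$ with $0<\rho<1$, then $N_X=N_Y$ on $(0,1-\rho)$.

*Proof.* By (4), the function $y\mapsto(N_X-N_Y)(1-y)$ on $(-1,1)$ has moments $O(\rho^k)$. Its Fourier transform is therefore bounded on $\mathbb R$ and of exponential type at most $\rho$. By the Paley–Wiener theorem, the function vanishes almost everywhere outside $[-\rho,\rho]$. Right-continuity of $N_X$ and $N_Y$ finishes the proof. □

Next we decompose $N$. Given $\delta_0>0$, call $c$ a *well* if $\psi'(c)=0$ and $\psi(c)<\delta_0$, and call $\psi(c)$ its *level*. Write $I=[-\sqrt{\delta_0},\sqrt{\delta_0}]$. Put $W_0(t)=t^{-\alpha}$ and, for $h>0$,

$$W_h(t)=t^{-\alpha}-\sum_{j\ge1}\Big[(2\pi j/h-t)^{-\alpha}-(2\pi j/h+t)^{-\alpha}\Big]. \tag{5}$$

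For $\alpha=1$, the partial fraction expansion of the cotangent gives $W_h=1/T_h$.

**Lemma 2.** Let $X$ have step $h$ and variance $v$, and let $\mathbb EX^{2d}<\infty$ for an integer $d\ge1$. There is $\ell>0$ such that the following hold for all small $\delta_0$.

(i) Distinct wells are more than $2\ell$ apart. Every $t$ with $\psi(t)<\delta_0$ is within $\ell$ of a well of level at most $\psi(t)$.

(ii) The local inverse $\tau$ of $t\mapsto\operatorname{sgn}(t)\sqrt{\psi(t)}$ at $0$ is odd and belongs to $C^{2d-1}(I)$, with $\tau'(0)=\sqrt{2/v}$.

(iii) For $0<\delta<\delta_0$,

$$N(\delta)=W_h\big(\tau(\sqrt\delta)\big)-G(\delta),\qquad G(\delta)=\sum_cV_c\Big(\sqrt{(\delta-\psi(c))_+}\Big). \tag{6}$$

The sum is over the wells $c>0$ of positive level. Each $V_c$ is odd, and for a constant $C$ independent of $c$,

$$\|V_c\|_{C^{2d-1}(I)}\le Cc^{-1-\alpha},\qquad V_c'\ge C^{-1}c^{-1-\alpha}. \tag{7}$$

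*Proof.* The derivatives of $\psi$ up to order $2d$ are bounded and uniformly continuous. If $\psi(t_i)\to0$, then $\cos t_iX\to1$ in probability, so $\psi''(t_i)=\mathbb E[X^2\cos t_iX]\to v$. Hence there is $\ell>0$ such that, for all small $\delta_0$,

$$\psi(t)<\delta_0\quad\Longrightarrow\quad v/2\le\psi''\le v\ \text{ on }[t-2\ell,t+2\ell].$$

Strict convexity gives the separation of the wells. Assume also that $\delta_0<v\ell^2/4$. If $\psi(t)<\delta_0$ and $c$ minimizes $\psi$ on $[t-\ell,t+\ell]$, then $\psi(t)\ge\psi(c)+v(t-c)^2/4$. So $|t-c|<\ell$, and $c$ is a well. This proves (i).

For a well $c$ and $|y|\le\ell$, put

$$Q(y)=\int_0^1(1-\xi)\psi''(c+\xi y)\,d\xi,\qquad \theta_c(y)=y\sqrt{Q(y)}.$$

Then $v/4\le Q\le v/2$ and $\psi(c+y)=\psi(c)+\theta_c(y)^2$. Differentiating for $y\ne0$, and using continuity at $0$, gives

$$\theta_c'(y)=\frac{1}{2\sqrt{Q(y)}}\int_0^1\psi''(c+\xi y)\,d\xi .$$

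Thus $\theta_c'\ge\sqrt{v/8}$, and $\theta_c'$ is bounded in $C^{2d-2}$ uniformly in $c$. Also $|\theta_c(\pm\ell)|>\sqrt{\delta_0}$. The inverses $\tau_c:I\to[-\ell,\ell]$ are therefore uniformly bounded in $C^{2d-1}$, with $\tau_c'$ uniformly bounded below. Taking $c=0$ proves (ii).

The set $\{\psi\le\delta\}$ is the disjoint union, over the wells of level at most $\delta$, of the intervals $[c+\tau_c(-s),c+\tau_c(s)]$ with $s=\sqrt{\delta-\psi(c)}$. For $c>0$, the integral of $\alpha t^{-1-\alpha}$ over this interval is

$$V_c(s)=(c+\tau_c(-s))^{-\alpha}-(c+\tau_c(s))^{-\alpha}.$$

Since $c>2\ell$, the chain rule gives (7). Positive wells of level zero exist only when $h>0$. They are the points $2\pi j/h$, and they have $\tau_c=\tau$ by periodicity. Together with the well at $0$, they give the first term in (6). □

By (i), $\sum_cc^{-1-\alpha}<\infty$. Note also that $G$ vanishes near $0$ in two cases. If the step is positive, periodicity leaves only finitely many levels. Under Cramér's condition, there are no positive wells for small $\delta_0$.

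In general the levels may accumulate. The following lemma separates their contributions.

**Lemma 3.** Let $\kappa$ range over a countable subset of $(0,\delta_0)$. Let $V_\kappa\in C^{2d-1}(I)$ be odd functions whose norms $w_\kappa$ are summable. If

$$F(\delta)=\sum_\kappa V_\kappa\big(\sqrt{(\delta-\kappa)_+}\big)$$

belongs to $C^{d-1}(0,\delta_0)$, then $F(\delta)=O(\delta^{d-1/2})$ as $\delta\downarrow0$.

*Proof.* We show, for $j=1,\dots,d$, that the derivatives of every $V_\kappa$ of order at most $2j-2$ vanish at $0$. For $j=1$ this follows from oddness.

Assume the claim for some $j\le d-1$. By oddness and Taylor's theorem,

$$V_\kappa(s)=b_\kappa s^{2j-1}+R_\kappa(s),\qquad |b_\kappa|\le w_\kappa,\qquad |R_\kappa^{(i)}(s)|\le w_\kappa|s|^{2j+1-i}\quad(i\le2j+1).$$

Put $U_\kappa(y)=V_\kappa(\sqrt{y_+})$. For $y=s^2>0$ we have $d/dy=(2s)^{-1}d/ds$. Hence, uniformly in $\kappa$,

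$$U_\kappa^{(i)}(y)=\gamma_ib_\kappa y^{j-i-1/2}+O\big(w_\kappa y^{j-i+1/2}\big),\qquad 0\le i\le j,$$

with constants $\gamma_i>0$. It follows that $U_\kappa$ is $C^{j-1}$ across $0$, with norm $O(w_\kappa)$. Moreover, $U_\kappa^{(j-1)}$ is $\frac12$-Hölder with constant $O(w_\kappa)$, and it is differentiable away from $0$.

We may therefore differentiate the series $j-1$ times. For a fixed $\kappa$,

$$\frac{F^{(j-1)}(\kappa+\eta)-F^{(j-1)}(\kappa)}{\sqrt\eta}=\sum_{\kappa'}\frac{U_{\kappa'}^{(j-1)}(\kappa-\kappa'+\eta)-U_{\kappa'}^{(j-1)}(\kappa-\kappa')}{\sqrt\eta}.$$

Let $\eta\downarrow0$. The terms on the right are $O(w_{\kappa'})$. Those with $\kappa'\ne\kappa$ tend to $0$, and the remaining one tends to $\gamma_{j-1}b_\kappa$. The left side tends to $0$ because $F\in C^j$. Dominated convergence gives $b_\kappa=0$, which completes the induction.

The case $j=d$ gives $|V_\kappa(s)|\le w_\kappa|s|^{2d-1}$. Summing over $\kappa$ proves the lemma. □

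For laws $X,Y$ with finite variances and steps $h,h'$, define

$$A(\delta)=W_{h'}\big(\tau_Y(\sqrt\delta)\big)-W_h\big(\tau_X(\sqrt\delta)\big),\qquad\text{so that}\qquad N_Y-N_X=A-G_Y+G_X. \tag{8}$$

Suppose that the hypothesis of Lemma 1 holds and that both laws have a finite moment of order $2d$. Then $G_Y-G_X=A$ on a small interval $(0,\delta_0)$, where $A$ is $C^{2d-1}$. Group the terms of $G_Y-G_X$ by level. By (7), Lemma 3 applies and gives

$$A(\delta)=O(\delta^{d-1/2}). \tag{9}$$

## A.2 Proof of Theorem 1

*Proof.* Take $\alpha=1$. We prove the converse statement, then P1 under each hypothesis, and then P2.

**The converse.** For $h>0$ we have $\sum_{j\in\mathbb Z}(t+2\pi j/h)^{-2}=(h/2)^2/\sin^2(ht/2)$. Fold the first integral in (4) onto $(0,\pi/h)$ and substitute $u=T_h(t)$. This gives

$$M_k(X)=\frac2\pi\int_0^\infty\big(1-\Psi_X(u)^k\big)\frac{du}{u^2}, \tag{10}$$

which also holds for $h=0$. So $\Psi_X$ determines the curve.

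**Reduction of P1.** For a law of finite variance $v$, the central limit theorem and uniform integrability give $M_k/\sqrt k\to\sqrt{2v/\pi}$. For infinite variance, $\psi(t)/t^2\to\infty$ as $t\to0$, so $\varphi(t/\sqrt k)^k\to0$ for $t>0$. Rescaling (4) and applying Fatou's lemma then gives $M_k/\sqrt k\to\infty$. Under either hypothesis, $Y$ thus has the same finite variance $v$ as $X$.

Let $h,h'$ be the steps of $X,Y$. Near $0$, put

$$B=T_h^{-1}\circ T_{h'},\qquad \Delta=\varphi_Y-\varphi_X\circ B.$$

The map $B$ is odd and analytic, with $B'(0)=1$. For $t=\tau_Y(\sqrt\delta)$ and $t'=\tau_X(\sqrt\delta)$, we have

$$A(\delta)=W_h(B(t))-W_h(t'),\qquad \Delta(t)=\psi_X(B(t))-\psi_X(t').$$

Since $W_h'(t)\sim-t^{-2}$ and $\psi_X'(t)\sim vt$, Cauchy's mean value theorem yields

$$A(\delta)=-(1+o(1))\frac{\Delta(t)}{vt^3},\qquad t\sim t'\sim\sqrt{2\delta/v}. \tag{11}$$

For $d\ge1$, let

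$$\omega_d(x)=(-1)^{d+1}\Big(\cos x-\sum_{i=0}^d\frac{(-1)^ix^{2i}}{(2i)!}\Big).$$

This function is positive for $x\ne0$. From its behavior at $0$ and at infinity, it is comparable to $\min\{x^{2d},x^{2d+2}\}$ and satisfies $|x\omega_d'(x)|\le C\omega_d(x)$. If $\mathbb EY^{2d}<\infty$, then

$$\Delta(t)=P_d(t)+(-1)^{d+1}\mathbb E\omega_d(tY)+O(t^{2d+2}), \tag{12}$$

where $P_d$ is an even polynomial of degree at most $2d$, and $\mathbb E\omega_d(tY)=o(t^{2d})$. If also $\mathbb EY^{2d+2}=\infty$, Fatou's lemma gives $t^{-2d-2}\mathbb E\omega_d(tY)\to\infty$. Consequently,

$$\mathbb EY^{2d}<\infty\ \text{ and }\ \Delta(t)=O(t^{2d+2})\quad\Longrightarrow\quad\mathbb EY^{2d+2}<\infty. \tag{13}$$

It now suffices to show that $\Delta$ is *flat*, meaning $O(t^L)$ for every $L$. Indeed, (13) then gives all moments of $Y$, and $\Psi_Y-\Psi_X=\Delta\circ T_{h'}^{-1}$ is flat too.

**Proof of P1 under (H1).** If $\mathbb EY^{2d}<\infty$, then (9) and (11) give $\Delta(t)=O(t^{2d+2})$. By (13), $\mathbb EY^{2d+2}<\infty$. Induction from $d=1$ shows that $\Delta$ is flat.

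**Proof of P1 under (H2).** Here $G_X=0$ near $0$. Write $G=G_Y$, and suppose that $\Delta$ is not flat. We show that $G$ is asymptotic to a function with bounded logarithmic slope, and then that the spacing of the wells rules this out.

*Step 1: a comparison function.* If some $P_d$ in (12) is nonzero, then $\Delta\sim\pm g$ with $g(t)=bt^{2i}$, where $b>0$ and $i\ge2$. Otherwise, since $\Delta$ is not flat, there is a largest $d$ with $\mathbb EY^{2d}<\infty$. Then $\Delta\sim\pm g$ with $g(t)=\mathbb E\omega_d(tY)$. In both cases, for $t>0$,

$$g(t)>0,\qquad |tg'(t)|\le Cg(t),\qquad g(yt)\le Cy^2g(t)\quad(0<y\le1).$$

Let $a(\delta)$ be the value of $g(t)/(vt^3)$ at $t=\sqrt{2\delta/v}$. By (11), $A\sim\varsigma a$ for a fixed sign $\varsigma$. For some $K>0$ and all $y,\delta>0$,

$$|\delta a'(\delta)|\le Ka(\delta),\qquad a(y\delta)\le C(y^{-1/2}+y^K)\,a(\delta). \tag{14}$$

In particular, $a(\delta)\ge a(1)\delta^K$ for $\delta\le1$. Choose $\delta_0\le1/2$ so small that $G_X=0$ and $|A|\le2a$ on $(0,\delta_0)$.

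*Step 2: $G\sim a$.* We adapt the rescaling proof of Karamata's Tauberian theorem (Feller, 1971, Section XIII.5). Fix an integer $L>K+1$. By (4) and (H2), the integrals of $(1-\delta)^k(N_Y-N_X)$ over $(0,2)$ decay faster than every power of $k$. The same holds after inserting the polynomial factor $(1-\delta/2)^L$.

On $[\delta_0,2]$, the function $N_Y-N_X$ is bounded and $|1-\delta|^k(1-\delta/2)^L=O(k^{-L})$. Hence (8) gives

$$\int_0^{\delta_0}(1-\delta)^k(1-\delta/2)^L\big(A(\delta)-G(\delta)\big)\,d\delta=O(k^{-L}). \tag{15}$$

Take any sequence $\delta_i\downarrow0$. By (14) and the Arzelà–Ascoli theorem, along a subsequence $a(\delta_iy)/a(\delta_i)$ converges locally uniformly on $(0,\infty)$. Its limit $a_\infty$ is positive and continuous, with $a_\infty(1)=1$.

For $\lambda>0$ and $0<y<\delta_0/\delta_i$, put

$$G_i(y)=\frac{G(\delta_iy)}{a(\delta_i)},\qquad J_i(y)=(1-\delta_iy)^{\lceil\lambda/\delta_i\rceil}(1-\delta_iy/2)^L,$$

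and set both to zero for larger $y$. Then $J_i(y)\to e^{-\lambda y}$, and $e^{-1}2^{-L}e^{-2\lambda y}\le J_i(y)\le e^{-\lambda y}$ for $y<\delta_0/\delta_i$. Since $\delta_i^{L-1}/a(\delta_i)\to0$, formula (15) and dominated convergence give

$$\int_0^\infty J_iG_i\,dy\longrightarrow\varsigma\int_0^\infty e^{-\lambda y}a_\infty(y)\,dy. \tag{16}$$

Thus $\varsigma=1$, and $\sup_i\int e^{-\lambda y}G_i\,dy<\infty$ for every $\lambda>0$. Each $G_i$ is nondecreasing up to $\delta_0/\delta_i$, so the sequence is locally bounded. By Helly's theorem, a further subsequence converges pointwise to a nondecreasing function $G_\infty$.

The integral bound at $\lambda/2$ makes the tails in (16) uniformly small. Therefore $G_\infty$ and $a_\infty$ have the same Laplace transform. One is monotone and the other continuous, so they agree everywhere. In particular, $G_i(1)\to1$. As the original sequence was arbitrary, $G\sim a$.

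*Step 3: spacing of the wells.* Since $G>0$ near $0$, the law $Y$ has step $0$ and has positive wells of arbitrarily small level. Fix $0<\eta<1$. For a positive well $c$ of level $\kappa\to0$, formulas (7) and (14) and Step 2 give

$$C^{-1}c^{-2}\sqrt{\eta\kappa}\le G(\kappa+\eta\kappa)-G(\kappa)\le\big((1+\eta)^K-1+o(1)\big)G(\kappa).$$

Put $H(\delta)=G(\delta)/\sqrt\delta$. Since $((1+\eta)^K-1)/\sqrt\eta\to0$ as $\eta\to0$, we obtain, uniformly over the positive wells,

$$c^{-2}=o\big(H(\kappa)\big)\qquad(\kappa=\psi_Y(c)\to0). \tag{17}$$

By (7), $H(\delta)$ is comparable to the nondecreasing function $\sum_cc^{-2}\sqrt{(1-\psi_Y(c)/\delta)_+}$. By Step 2 and (14), $H(4\delta)\le CH(\delta)$ for small $\delta$. If $c_*$ is the smallest positive well of level at most $4\delta$, then (17) therefore gives $c_*^{-2}=o(H(\delta))$.

On the other hand, $\sqrt{2\psi_Y(t)}=\|1-e^{itY}\|_2$ is even and subadditive. So the distance $t>2\ell$ between two wells of level at most $\delta$ satisfies $\psi_Y(t)\le4\delta$. By Lemma 2(i), $t\ge c_*-\ell\ge c_*/2$. Since $0$ is such a well, the $j$-th positive one is at least $jc_*/2$. It follows that $H(\delta)\le Cc_*^{-2}$, a contradiction. Hence $\Delta$ is flat.

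**Proof of P2.** If $X$ is light-tailed, $\varphi_X$ is analytic in a strip around $\mathbb R$. By P1, the Taylor series of $\varphi_Y$ is that of $\varphi_X\circ B$, so it has a positive radius of convergence. Thus $\mathbb E\cosh\lambda Y<\infty$ for some $\lambda>0$. Both $\Psi_X$ and $\Psi_Y$ are now real-analytic on $\mathbb R$, and their Taylor series at $0$ agree. □

## A.3 Proofs of Theorems 2 and 3

Let $X$ have step $h>0$ and all exponential moments. Then $\varphi_X(t)=2\operatorname{Re}f_X(e^{iht})$, where

$$f_X(z)=\tfrac12\Pr\{X=0\}+\sum_{j\ge1}\Pr\{X=jh\}z^j$$

is entire and nonconstant. For $h'>0$, put $\beta=(h-h')/(h+h')\in(-1,1)$ and

$$\chi_\beta(z)=\frac{z-\beta}{1-\beta z}=-\beta+(1-\beta^2)\sum_{j\ge1}\beta^{j-1}z^j. \tag{18}$$

The identity $e^{ihT_h^{-1}(u)}=\frac{1+ihu/2}{1-ihu/2}$ gives $\Psi_X(T_{h'}(t))=2\operatorname{Re}f_X(\chi_\beta(e^{ih't}))$. By Theorem 1 and comparison of Fourier coefficients, a law $Y$ of step $h'$ has the curve of $X$ exactly when

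$$f_Y=f_X\circ\chi_\beta. \tag{19}$$

A law $Y$ of step $0$ has this curve exactly when $\varphi_Y=\Psi_X$. Its atom at $0$ is the mean value of $\varphi_Y$ over $\mathbb R$, so

$$\Pr\{Y=0\}=\lim_{u\to\infty}\Psi_X(u)=\varphi_X(\pi/h). \tag{20}$$

*Proof of Theorem 2.* Here $h=\mu$ and $f_X(z)=p/2+qz$, so (18) and (19) give the masses (3). They sum to $1$. They are nonnegative exactly when $\beta\ge0$ and $2q\beta\le p$. The mass at $h_\beta$ is positive, so the resulting law has step $h_\beta$.

For step $0$, the only candidate is

$$\Psi_X(u)=(2p-1)+\frac{4q}{1+\mu^2u^2/4}.$$

By (20), it can be a characteristic function only if $p\ge1/2$. In that case it is the characteristic function of $Y_1$. The last assertion follows from Theorem 1 under (H2). □

*Proof of Theorem 3.* **P3.** By P2, a twin $Y$ is light-tailed and has step $h'>0$. For $u>0$,

$$\varphi_X(u)=\varphi_Y\Big(\frac\pi{h'}-\frac2{h'}\arctan\frac2{h'u}\Big).$$

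The right side is analytic and bounded for all complex $u$ of sufficiently large modulus. By the identity theorem, the entire function $\varphi_X$ is bounded. It is then constant, which contradicts $\mathbb E|X|>0$.

**P4.** A twin cannot have step $h$. If its step exceeds $h$, then $\beta<0$ in (19). The only singularity of $f_X\circ\chi_\beta$ is the negative point $1/\beta$, and it is not removable because $f_X$ is unbounded. This contradicts Pringsheim's theorem, by which a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence.

**P5.** If $X$ is supported on odd multiples of $h$, then $f_X$ is odd. A twin of step $0<h'<h$ would have $\Pr\{Y=0\}=2f_X(-\beta)<0$. A twin of step $0$ would have $\Pr\{Y=0\}=-1$ by (20). So there is no twin.

If the support is $\{0,\pm h,\dots,\pm Jh\}$, then $f_X$ is a polynomial with positive coefficients. So is $z\mapsto f_X(z-\beta)$ for small $\beta>0$. By (18), $\chi_\beta+\beta$ has nonnegative coefficients, and hence so does $f_X\circ\chi_\beta$. This last function equals $1/2$ at $1$ and has a positive coefficient of $z$. It therefore defines a twin of step $h(1-\beta)/(1+\beta)$. □

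## A.4 Proof of Property 1

*Proof.* If $\sum1/\lambda_j=\infty$, monotonicity gives $\sum1/\|X\|_{2j}=\infty$. This is Carleman's condition, so $X$ is determined by its moments, and P1 applies.

Now let $\sum1/\lambda_j<\infty$. Rescale so that $\lambda_1=1$, put $\lambda_j=1$ for $j\le0$, and set $\Lambda_i=\prod_{j=1}^i\lambda_{j-2}$. Call a smooth function $f$ *admissible* if $\|f^{(i)}\|_\infty\le C^{i+1}\Lambda_i$ for some $C\ge1$ and all $i\ge0$.

For any summable sequence $a_0\ge a_1\ge\dots>0$, there is a smooth compactly supported probability density whose $i$-th derivative is bounded by $2^i/(a_0\cdots a_i)$ (Hörmander, 1983, Theorem 1.3.5). Taking $a_j=1/\lambda_{j-2}$ and rescaling, we get an admissible $g\ge0$, not identically zero, supported in $[\frac14,\frac12]$.

For $0\le\gamma\le\frac12$, let $g_\gamma$ be the even $2\pi$-periodic function with

$$g_\gamma(t)=g\big(\cot(t/2)-\gamma\big)\quad(0<t\le\pi),\qquad g_\gamma(0)=0.$$

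It vanishes on $[-\pi/2,\pi/2]$ and near $\pi$. To see that it is admissible uniformly in $\gamma$, write

$$\frac{g_\gamma^{(i)}(t)}{i!}=\sum_{j\le i}\frac{g^{(j)}(\cot(t/2)-\gamma)}{j!}\,[y^i]\Big(\cot\frac{t+y}2-\cot\frac t2\Big)^j,$$

where $[y^i]$ extracts a Taylor coefficient. For $\pi/2\le t\le\pi$, Cauchy's estimate on $|y|=1$ bounds this coefficient by $C^j$. Also $j/\lambda_{j-2}$ is bounded, by monotonicity and summability, so $\Lambda_j/j!\le C^{i-j}\Lambda_i/i!$. These bounds prove admissibility.

Extend $g$ periodically too. Integration by parts bounds the $j$-th Fourier coefficients of $g$ and of every $g_\gamma$ by

$$w(j)=\inf_{i\ge0}C^{i+1}\Lambda_i\max\{1,|j|\}^{-i}.$$

We have $w(1)>0$, and $\sum_j|j|^iw(j)\le4C^{i+3}\Lambda_{i+2}\le4C^{i+3}\lambda_i^i$ for $i\ge1$.

Put $b(j)=|\hat g(j)|^2\le Cw(j)$, and let $\nu=(b*w)/Z$ be normalized to a probability on $\mathbb Z$. It is symmetric, and Minkowski's inequality gives it the required moment bounds. The Fourier series of $b$ is a multiple of the autocorrelation of $g$. Hence $\varphi_\nu$ vanishes for $\frac14\le|t|\le\pi$.

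Since $\nu\ge b(0)w/Z$, the choice $\epsilon=b(0)/(2Z)$ makes $\nu_\gamma=\nu+\epsilon\hat g_\gamma$ lie between $\nu/2$ and $3\nu/2$. Its total mass is $1$ because $g_\gamma(0)=0$. So the $\nu_\gamma$ are distinct laws of step $1$ with the required moment bounds.

Their characteristic functions are $\varphi_\nu+\epsilon g_\gamma$, and the two summands have disjoint supports. By (10),

$$M_k(\nu_\gamma)=M_k(\nu)-\frac{2\epsilon^k}\pi\int_0^\infty g_\gamma\big(T_1^{-1}(u)\big)^k\frac{du}{u^2}=M_k(\nu)-\frac{\epsilon^k}\pi\int_{1/4}^{1/2}g(y)^k\,dy,$$

which does not depend on $\gamma$. □

## A.5 Proof of Property 2

*Proof.* Otherwise there are laws $Y^{(i)}$ with $M_k(Y^{(i)})\to M_k(X)$ for each $k$, all at distance at least $\varepsilon$ from every law with the curve of $X$.

For any law $Y$, conditioning on the magnitudes of the summands shows that $M_k(Y)$ is at least the expected largest magnitude. If $T\ge2kM_1(Y)$, Markov's inequality then gives

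$$M_k(Y)\ge k\,\mathbb E\big[|Y|;|Y|>T\big]\Pr\{|Y|\le T\}^{k-1}\ge\tfrac k2\,\mathbb E\big[|Y|;|Y|>T\big].$$

Since $M_k(X)/k\to0$, the sequence $Y^{(i)}$ is uniformly integrable. A subsequence converges in Wasserstein-1 distance. Each $M_k$ is $k$-Lipschitz for this distance, so the limit has the curve of $X$. This is a contradiction. □

## A.6 Proof of Property 3

*Proof.* Formula (9) holds for every $d$. Thus $W_h(\tau_X(s))$ and $W_{h'}(\tau_Y(s))$ have the same asymptotic expansion as $s\downarrow0$.

The function $\tau(s)^{-\alpha}$ has an expansion in the powers $s^{2j-\alpha}$. By (5), $W_h(t)-t^{-\alpha}$ is odd and analytic near $0$, with linear coefficient $-2\alpha\zeta(1+\alpha)(h/2\pi)^{1+\alpha}$. It contributes only odd integer powers of $s$.

For $\alpha\ne1$ these two sets of exponents are disjoint. The first set shows that $\tau_X$ and $\tau_Y$ have the same Taylor series, so $X$ and $Y$ have the same moments. The coefficient of $s$ then gives $h=h'$. □
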